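# When LDPC Sensing Matrices Are Near-optimal among All Real Matrices of Equal Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Li, Kpalma and Ronsin showed that a binary matrix with $d$ ones per column and girth larger than 4 has, after rescaling, restricted isometry constant $\delta_k\le(3k-2)/(4d+k-2)$. We ask how far this can be improved by an arbitrary real $M\times N$ matrix with at most $Nd$ nonzero entries. If $d$ is of order $\sqrt N$ and $k=o(\log N)$ is even, every such matrix has $\delta_k\ge(1-M/N-o(1))(3k-2)/(4d)$. In this range, signs, weights and irregular degrees therefore gain at most the factor $1-M/N$. For all $k$ and $d$ we prove a second lower bound, in which $3k/2-1$ is replaced by $k-1+\sqrt{k-1}$. When $M/N\to0$ and $d\to\infty$, it is asymptotically attained by every binary matrix of column degree $d$ and girth at least 10. If also $k,d\gg\log N$, it is asymptotically attained by certain matrices of girth larger than 4 and nearly maximal degree.

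**Index Terms**

Compressed sensing, girth, graph limits, LDPC matrix, lower bound, restricted isometry property.

## I. Introduction

Let a $k$-sparse signal $x\in\mathbb R^N$ be observed through $y=Ax$, where $A\in\mathbb R^{M\times N}$ and $M\le N$. Write $\lambda_+$ and $\lambda_-$ for the largest and smallest values of $\|Ax\|^2$ on $k$-sparse unit vectors. The restricted isometry property (RIP) [2] asks that these two numbers be close. Since rescaling $A$ does not affect recovery, we follow [1], [3] and use the restricted isometry constant (RIC) of the best multiple of $A$,

$$\delta_k(A)=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}.\tag{1}$$

For example, $\delta_{2k}<0.4652$ guarantees recovery by $\ell_1$-minimization [4].

Parity-check matrices of LDPC codes are inexpensive sensing matrices, and their girth yields recovery guarantees [5], [6]. For column degree $d$ and girth larger than 4, Lu et al. [1] proved

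$$\delta_k\le\frac{3k-2}{4d+k-2}.\tag{2}$$

They proposed that the largest feasible degree $d_{\max}$ gives nearly the best RIP for the number of nonzero entries used. Their argument compares upper bounds for regular binary matrices. It leaves open whether (2) can be improved, and whether nonbinary entries would help.

Lower bounds for sparse real matrices are known up to constant factors. Chandar [7] showed that constant RIC requires column sparsity $\Omega(\min\{k,N/M\})$. Nelson and Nguyễn [8] obtained stronger bounds, with an additional logarithmic factor, when $M<N/(64\log^3N)$. They also showed that unit columns of coherence $\mu$ need sparsity at least $1/(4\mu)$ when $M<N/(20\ln(1/2\mu))$. Guruswami, Manohar and Mosheiff [9] treated $k$ proportional to $N$. None of these results can decide whether the coefficient in (2) is the right one.

This paper gives lower bounds with sharp leading coefficients. They restrict only the total number of nonzero entries, and they apply at constant aspect ratio $N/M$. Two functions appear:

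$$\psi_k=k-1+\sqrt{k-1},\qquad \phi_k=k-1+\sqrt{\lfloor k^2/4\rfloor}.\tag{3}$$

The term $k-1$ is the largest eigenvalue of a clique. The square roots are the magnitudes of the least eigenvalues of a star and of a balanced complete bipartite graph. For even $k=o(d)$, the right side of (2) is asymptotic to $\phi_k/(2d)$.

We show that a clique and a star are unavoidable, in a weighted sense, in every sparse real matrix. When $d$ is of order $\sqrt N$ and $k=o(\log N)$, the complete bipartite graph is unavoidable too. This proves the near-optimality proposed in [1], in that range, against all real competitors. For $k\gg\log N$ and large aspect ratio, (2) can be improved.

Testing a matrix on its own rows goes back to [7]. Sampling sparse vectors from a dense one is Maurey's method, used for restricted eigenvalues in [10]. A star of columns is also used by Kümmerle and Mixon [11], for bounds that do not involve the number of nonzero entries. Our argument for complete bipartite graphs follows the pattern of the graph removal lemma.

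Section II fixes notation. Section III states the lower bounds and the constructions in Theorems 1–3, and combines them in Theorem 4. Section IV compares the constants, and Section V concludes. The longer proofs are in the appendices.

## II. Fundamentals of Sparse Sensing Matrices

Throughout, $2\le k\le N$, $M\le N$ and $d\ge1$. A prime on a matrix or vector denotes transposition, and logarithms are natural. Asymptotic statements hold along every sequence of parameters with $N\to\infty$ that satisfies their hypotheses.

*Definition 1 (Optimal RIC):* $\delta_k^*(M,N,d)$ is the infimum of (1) over all nonzero real $M\times N$ matrices with at most $Nd$ nonzero entries.

*Definition 2 (LDPC matrix):* An LDPC matrix of degree $d$ has $d$ entries equal to $1/\sqrt d$ in each column, and zeros elsewhere. Its girth is the girth of its Tanner graph, which joins row $i$ to column $j$ when $A_{ij}\ne0$. Row degrees may vary.

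Girth larger than 4 forces $Nd(d-1)\le M(M-1)$, so $d_{\max}\le M/\sqrt N+1$. For a prime $q$ and $d\le q$, take as columns the $q^2$ nonvertical lines of $\mathbb F_q^2$, and as rows the points of $d$ vertical lines. This well-known *array matrix* has $M=dq$, $N=q^2$, girth larger than 4 and degree $d=d_{\max}$.

If the girth exceeds 4, any set $T$ of $k$ columns has Gram matrix $A_T'A_T=I+B/d$. Here $B$ is the adjacency matrix of the graph joining two columns when they share a row. The following lemma is the content of (2).

***Lemma 1** ([1, Appendix A], after [12]):* The eigenvalues of a graph on $k$ vertices lie in $[-\sqrt{\lfloor k^2/4\rfloor},\,k-1]$. In particular, an LDPC matrix of degree $d$ and girth larger than 4 has $\delta_k\le\phi_k/(2d)$.

For a real matrix $A$, let $a_j$ denote its columns and $r_i\in\mathbb R^N$ its rows. For each nonzero row put

$$w_i=\|r_i\|^2,\qquad R_i=\frac{\|r_i\|_1^2}{w_i},\qquad z_i=\frac{r_i}{\|r_i\|_1}.\tag{4}$$

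By Cauchy–Schwarz, $R_i$ is at most the number of nonzero entries in row $i$. If $A$ has at most $Nd$ nonzero entries and is scaled so that $\lambda_-=1$, then

$$\sum_iR_i\le Nd,\qquad \sum_iw_i\ge N.\tag{5}$$

## III. Optimality of LDPC Matrices for Compressed Sensing

### A. Lower bounds for all real matrices

***Theorem 1 (General lower bound):*** Put $\eta=M/N+6d^{-1/3}$. Then

$$\delta_k^*(M,N,d)\ge\frac{(1-\eta)\psi_k}{2d+(1+\eta)\psi_k}.\tag{6}$$

*Proof:* The proof is in Appendix A. ■

At constant aspect ratio, the array matrices have degree of order $\sqrt N$. At this density a stronger bound holds.

***Theorem 2 (Lower bound at square-root density):*** If $d=\Theta(\sqrt N)$ and $k=o(\log N)$, then

$$\delta_k^*(M,N,d)\ge\Big(1-\frac MN-o(1)\Big)\frac{\phi_k}{2d}.\tag{7}$$

*Proof:* The proof is in Appendix B. ■

By Lemma 1, in this range *every* LDPC matrix of girth larger than 4 is optimal up to the factor $1-M/N-o(1)$. The comparison is with all real matrices of the same size and with no more nonzero entries.

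### B. Matrices that attain the general bound

***Theorem 3 (Upper bounds):***

1) Every LDPC matrix of degree $d$ and girth at least 10 satisfies

$$\delta_k\le\frac{\psi_k}{2d+k-1-\sqrt{k-1}}.\tag{8}$$

2) Let $q\to\infty$ through the primes, and let $\rho=\rho(q)\in(0,1)$. Put $N=q^2$ and $d=\rho q$, and suppose that $d/\log N\to\infty$ and $k/\log N\to\infty$. Keep each point of $\mathbb F_q^2$ independently with probability $\rho$. Let $A$ be the incidence matrix of the kept points and the nonvertical lines, with columns normalized. Its girth exceeds 4. With probability tending to 1, it has $(1+o(1))\rho N$ rows, all its column degrees are $(1+o(1))d$, and

$$\delta_k(A)\le\frac{(1+\rho/2+o(1))\,k}{2d+(1-\rho/2)k}.\tag{9}$$

*Proof:* The proof is in Appendix C. ■

If $M/N\to0$ and $d\to\infty$, the ratio of (8) to (6) tends to 1 uniformly in $k$, because $\sqrt{k-1}/(2d+k-1)\le(8d)^{-1/2}$. Likewise, the ratio of (9) to (6) tends to 1 if $\rho\to0$. The matrices in part 2 have degrees $(1+o(1))M/\sqrt N$, the asymptotic maximum for girth larger than 4.

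For fixed $\rho<1/4$ and $\log N\ll k\ll d$, the right side of (9) is smaller than that of (7). Thus Theorem 2 does not extend to $k\gg\log N$.

### C. The optimal constant at fixed aspect ratio

The factor $1-M/N$ reflects a real saving. Most rows can measure single coordinates, leaving almost all nonzero entries for about $N-M$ columns.

***Theorem 4 (Optimal RIC):*** Suppose that $M/N\to\gamma\in(0,1)$ and $k=o(d)$.

1) If $d=o(N^{1/5})$, then $\delta_k^*=(1-\gamma+o(1))\,\psi_k/(2d)$.

2) Suppose that $d/\sqrt N\to\theta\ge0$, with $\mu:=\theta/\sqrt{1-\gamma}<\gamma$. Then

$$1-\gamma-o(1)\le\frac{2d\,\delta_k^*}{\Phi}\le1-\gamma+\frac32\mu+o(1)\tag{10}$$

holds with $\Phi=\phi_k$ if $\theta>0$ and $k=o(\log N)$, and with $\Phi=k$ if $k/\log N\to\infty$.

*Proof:* The lower bounds follow from Theorems 1 and 2.

For the upper bounds, fix $\nu\in(\mu,\gamma)$, taking $\mu=0$ in part 1. Set

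$$m=\lfloor\nu N\rfloor,\qquad n=N-M+m,\qquad d_1=\lfloor N(d-1)/n\rfloor.$$

Then $d/d_1\to1-\gamma+\nu$. Let $A_1$ be an $m\times n$ matrix with unit columns, each having at most $d_1$ nonzero entries. The block matrix $I_{M-m}\oplus A_1$ has at most $Nd$ nonzero entries and the same RIC as $A_1$. In constructing $A_1$ we may delete columns and add zero rows.

1) For every prime $q$ there is a $(q+1)$-regular bipartite graph of girth 12 with $v=(q^6-1)/(q-1)$ vertices on each side [13]. Choose $q$ with $n\le v=O(N)$, and keep each row with probability $m/(2v)$. By Chernoff's inequality, with positive probability at most $m$ rows remain and every column keeps $\Omega(q)\ge d_1$ ones. Trim each column to $d_1$ ones. Then (8) gives $\delta_k^*\le\psi_k/(2d_1)$.

2) Choose a prime $q\ge\sqrt n$ with $q\sim\sqrt n$. Then $d_1q/N\to\theta/\sqrt{1-\gamma+\nu}\le\mu<\nu$. Hence the array matrix of degree $d_1$ fits in $m$ rows, and Lemma 1 gives $\delta_k^*\le\phi_k/(2d_1)$.

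If $k/\log N\to\infty$, use (9) instead. Take $\rho=(1-o(1))d_1/q$, with the $o(1)$ chosen so that no degree exceeds $d_1$. Since $\rho\le\mu/(1-\gamma+\nu)+o(1)$, we obtain

$$2d\,\delta_k^*/k\le1-\gamma+\nu+\mu/2+o(1).$$

In all cases, let $\nu$ decrease to $\mu$. ■

## IV. Comparison of the Bounds

Table I evaluates the coefficients of $1/d$ given by the formulas above.

**TABLE I.** Leading coefficient of $1/d$ in $\delta_k$ for large $N/M$.

| $k$ | 2 | 3 | 4 | 6 | 10 | 26 |
|---|---|---|---|---|---|---|
| Coherence bound, $k-1$ | 1 | 2 | 3 | 5 | 9 | 25 |
| Optimum at maximal degree, $\phi_k/2$ | 1 | 1.71 | 2.5 | 4 | 7 | 19 |
| Optimum at low degree, $\psi_k/2$ | 1 | 1.71 | 2.37 | 3.62 | 6 | 15 |

Combining (2) with the criterion $\delta_{2k}<0.4652$ gives recovery for $k$ up to about $0.367d$ [1]. As $M/N\to0$ and $d\to\infty$, Theorem 1 shows that no real matrix with $Nd$ nonzero entries meets this criterion beyond

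$$k=\Big(\frac{0.4652}{0.5348}+o(1)\Big)d\approx0.870\,d.$$

The matrices in Theorem 3, part 2, reach this value when $\rho\to0$.

These comparisons are asymptotic. In particular, (6) is vacuous for $d\le216$, so it says nothing about the $200\times400$ matrices simulated in [1].

## V. Conclusion

For degree of order $\sqrt N$ and order $k=o(\log N)$, LDPC matrices of girth larger than 4 have the best RIC among real matrices of equal sparsity, up to the factor $1-M/N-o(1)$. In the regimes of low degree or large order covered by Theorem 4, the optimum is governed by $\psi_k$ instead of $\phi_k$.

Three cases remain undetermined: the transition at $k\asymp\log N$, fixed $k\ge4$ with $d$ between $N^{1/5}$ and $N^{1/2}$, and the exact dependence on $\theta$ in (10).

## Appendix A
## Proof of Theorem 1

If $\lambda_-=0$, then $\delta_k=1$ and there is nothing to prove. Otherwise scale $A$ so that $\lambda_-=1$, and write $\kappa=\lambda_+$. It suffices to show

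$$\kappa-1\ge\frac{\psi_k}{d}(1-\kappa\eta),\tag{11}$$

since this gives $\kappa\ge(d+\psi_k)/(d+\eta\psi_k)$, and hence (6). As $\psi_k\le2(k-1)$, we may assume that $\kappa\eta<1$ and $(\kappa-1)/(k-1)<2/d$.

**1) Sampling from one row.** Call $u$ a *sample of $z_i$* if $u=\operatorname{sgn}(A_{ij})e_j$ with probability $|z_i(j)|$. Then $\mathbb Eu=z_i$. The sum $x$ of $k$ independent samples is $k$-sparse. Taking expectations in $\|Ax\|^2\le\kappa\|x\|^2$, and using $\|z_i\|^2=1/R_i$, gives

$$\mathbb E\|Au\|^2+(k-1)\|Az_i\|^2\le\kappa+(k-1)\kappa/R_i.\tag{12}$$

Since $\|Au\|\ge1$ and $(Az_i)_i^2=w_i/R_i$, it follows that

$$w_i/R_i\le\|Az_i\|^2\le\kappa/R_i+2/d.$$

Let $H=\{i:R_i\ge d^{2/3}\}$. Rows outside $H$ have $w_i\le\kappa+2d^{-1/3}$. Together with (5), this gives

$$\sum_{i\in H}(w_i-\kappa)\ge N-\kappa M-2Nd^{-1/3},\qquad \|Az_i\|^2\le3\kappa d^{-2/3}\quad(i\in H).\tag{13}$$

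In particular, $H$ is nonempty.

**2) A clique.** Put $Z=\sum_{i\in H}R_i\le Nd$. Choose a row $I\in H$ with probability $R_I/Z$, and then a column $J$ with probability $|z_I(J)|$. Let

$$\sigma=\operatorname{sgn}A_{IJ},\qquad y_j=\mathbb E[\sigma z_I\mid J=j],$$

with $y_j=0$ if $j$ has probability zero. Define

$$\alpha_0=\mathbb E\|a_J\|^2,\quad \alpha_1=\mathbb E\|Az_I\|^2,\quad \alpha_2=\mathbb E\|Ay_J\|^2,\quad \beta=\mathbb E\|z_I\|^2=|H|/Z.$$

Averaging (12) over $I$ gives

$$\alpha_0+(k-1)\alpha_1\le\kappa+(k-1)\kappa\beta.\tag{14}$$

**3) A star.** Given $J$, draw $k-1$ independent copies $(I_b,\sigma_b)$ of $(I,\sigma)$ from its conditional law. Independently for each $b$, let $v_b$ be $\sigma_b$ times a sample of $z_{I_b}$. Given $J$, the $v_b$ are independent with mean $y_J$. The coordinate supporting $v_b$ has the same marginal law as $J$.

Put $t=\sqrt{k-1}$ and $x=e_J-t^{-1}\sum_bv_b$. This vector is $k$-sparse. Since $\mathbb E[\sigma e_J\mid I]=z_I$, we have $\mathbb E\langle a_J,Ay_J\rangle=\alpha_1$. Therefore

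$$\mathbb E\|Ax\|^2=2\alpha_0-2t\alpha_1+(k-2)\alpha_2.$$

The same computation with the identity in place of $A$ gives $\mathbb E\|x\|^2\ge2-2t\beta$. Hence

$$\alpha_0-t\alpha_1+\tfrac12(k-2)\alpha_2\ge1-t\beta.$$

Subtracting this from (14) yields

$$\kappa-1\ge\psi_k(\alpha_1-\alpha_2-\kappa\beta).\tag{15}$$

**4) A conditional variance.** We have $\alpha_1-\alpha_2=\mathbb E\|\sigma Az_I-Ay_J\|^2$. Keep only coordinate $I$ of this vector, expand the square, and drop $(Ay_J)_I^2$. Since

$$\Pr(I=i,J=j)\operatorname{sgn}(A_{ij})(Az_i)_i=A_{ij}/Z\qquad(i\in H),$$

we obtain

$$Z(\alpha_1-\alpha_2)\ge\sum_{i\in H}w_i-2\sum_j\sum_{i\in H}A_{ij}(Ay_j)_i.$$

By (13) and convexity, each inner sum is at most $\|a_j\|\|Ay_j\|\le\sqrt3\,\kappa d^{-1/3}$. Using (13) again,

$$Z(\alpha_1-\alpha_2-\kappa\beta)\ge N-\kappa M-(2+2\sqrt3\,\kappa)Nd^{-1/3}\ge N(1-\kappa\eta).$$

With (15) and $Z\le Nd$, this proves (11). ■

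## Appendix B
## Proof of Theorem 2

A partition of $[0,1]$ into $N$ sets of measure $1/N$ turns vectors into step functions and $N\times N$ matrices into step kernels. The nonzero eigenvalues of such a kernel are those of the matrix divided by $N$. For a kernel $X$, let $\|X\|_2$ be its $L^2$ norm and $\|X\|_\square=\sup_{S,T}|\int_{S\times T}X|$ its cut norm. We use three known results.

* **(F1)** [14] An $N$-vertex graph without $K_{a,a}$ has at most $2N^{2-1/a}+aN$ ordered adjacent pairs.
* **(F2)** [15], [16] Consider a sequence of tuples, of fixed length, of uniformly bounded symmetric matrices. Along a subsequence, with a suitable common partition for each tuple, all the kernels converge in cut norm. Such convergence implies convergence in operator norm, convergence of integrals over fixed measurable sets, and $L^1$ convergence of marginals. It also implies convergence of $\int\prod_{a<b}X_{ab}(x_a,x_b)\prod_af_a(x_a)$ for fixed bounded $f_a$ (the counting lemma).
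* **(F3)** [17] For fixed $m\ge2$ and $c>0$ there is $c_1>0$ with the following property. Every sufficiently large $N$-vertex graph with at least $cN^m$ copies of $K_m$ contains a complete $m$-partite graph with parts of size $\lfloor c_1\log N\rfloor$.

Suppose that (7) fails. Then there are $c_0>0$ and a sequence of matrices with

$$2d\,\delta_k/\phi_k\le1-M/N-c_0.\tag{16}$$

Pass to a subsequence on which $M/N\to\gamma$ and $k$ is either constant or tends to infinity. Scale so that $\lambda_-=1$, and put $\kappa=\lambda_+$. As $k\le\phi_k\le3k/2$, we have $\kappa-1=(2+o(1))\delta_k\le2k/d$ for large $N$.

Let $G=A'A$ and $E=d(G-\operatorname{diag}G)$. Fix a small $\varepsilon>0$ with $1/\varepsilon$ an integer. Constants in $O(\varepsilon)$ depend only on $\sup N/d^2$.

**1) Large correlations are rare.** Testing $e_j\pm e_l$ shows that $|E_{jl}|\le k$. For $4\le h\le k$, put $a=\lceil k/h\rceil$, so that $a\le2k/h\le k/2$.

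Suppose that $U,V$ are disjoint sets of size $a$, and that the entries of $E$ on $U\times V$ are all above $h$ or all below $-h$. The values of $x'Gx$ at $(1_U\pm1_V)/\sqrt{2a}$ then differ by more than $2ah/d\ge2k/d$, which is impossible. By (F1), the proportion of entries with $|E_{jl}|>h$ is at most

$$4N^{-h/(2k)}+2k/N.$$

Let $E^0$ be $E$ with all entries of modulus above 4 replaced by zero. Integrating this tail bound, and using $(\log N)/k\to\infty$, gives $\|E-E^0\|_2\to0$.

**2) The limit.** Round $E^0_{jl}$ to a nearest point $\tilde E_{jl}$ of $\varepsilon\mathbb Z\cap[-4,4]$, called the *color* of the pair. Round $d(G_{jj}-1)/k$ to a nearest point $\ell_j$ of $\varepsilon\mathbb Z\cap[0,2]$, called the *label* of the column.

Apply (F2) to $E^0$, to the indicator matrices of the colors, and to $(\ell_j+\ell_l)_{j,l}$. Let $F$ be the limit of $E^0$, and $U_c$ the limit for color $c$. Convergence of marginals shows that the labels converge in $L^1$ to a function $\ell$ with values in the same finite set. Almost everywhere,

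$$U_c\ge0,\qquad\sum_cU_c=1,\qquad\Big|F-\sum_ccU_c\Big|\le\varepsilon.\tag{17}$$

The kernel $d\operatorname{diag}G$ has operator norm at most $d\kappa/N\to0$. Thus $dG\to F$ in operator norm, and $F$ is positive semidefinite.

For $\sigma=\pm1$ define

$$\Gamma_\sigma(x,y)=\max\{\sigma c:U_c(x,y)>0\}-\sigma F(x,y)+\varepsilon.$$

By (17), $\Gamma_\sigma\ge0$. For a bounded function $f$ with $\int|f|=1$, put

$$g(f)=\iint|f(x)f(y)|\,\Gamma_{\operatorname{sgn}(f(x)f(y))}(x,y)\,dx\,dy,\qquad g^*=\sup_fg(f).$$

Thus $g^*$ measures how far the available correlations exceed their local averages. Step 3 shows that sparsity makes $g^*$ large. Steps 4 and 5 convert this into a bound on $\kappa$.

**3) Sparsity forces $g^*\ge1-\gamma-O(\varepsilon)$.** Choose $\tau>0$ outside the spectrum of $F$ such that the part $F_\tau$ with eigenvalues above $\tau$ satisfies $\|F-F_\tau\|_2\le\varepsilon$. Let $G_\tau$ and $S_\tau$ be the parts of $G$ and $S=AA'$ with eigenvalues above $\tau N/d$.

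The corresponding spectral projections of $dG$ converge in norm to that of $F$, so their ranks are bounded. Hence

$$\|dG_\tau-F_\tau\|_2\to0,\qquad \operatorname{tr}S_\tau=\operatorname{tr}G_\tau=o(N).$$

Let $H=\{i:w_i\ge1\}$ and $W=\sum_{i\in H}r_ir_i'/w_i$. Then $0\preceq W\preceq G$ and $\operatorname{tr}W=|H|$. Also

$$r_i'(G-G_\tau)r_i=\big((S-S_\tau)^2\big)_{ii}\ge\big(w_i-(S_\tau)_{ii}\big)^2\ge w_i^2-2w_i(S_\tau)_{ii}.$$

Divide by $w_i$, sum over $H$, and remove the diagonal of $G$. By (5),

$$\operatorname{tr}\big(W(E/d-G_\tau)\big)\ge\sum_{i\in H}(w_i-\kappa)-o(N)\ge N-\kappa M-o(N).\tag{18}$$

The kernel $K=(N/d)W$ is bounded in $L^2$, because

$$\|K\|_2^2\le\frac{\|G\|_F^2}{d^2}\le\frac{\kappa^2N}{d^2}+\frac{N^2}{d^4}\|E\|_2^2=O(1).$$

This is where $N=O(d^2)$ is used. Inequality (18) says that $\iint K(E-dG_\tau)\ge1-\gamma-o(1)$. By Cauchy–Schwarz,

$$\iint K(\tilde E-F)\ge1-\gamma-O(\varepsilon)-o(1).\tag{19}$$

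The set on which $U_{\tilde E(x,y)}(x,y)=0$ has measure $o(1)$, as is seen by integrating the indicator of color $c$ over $\{U_c=0\}$. It therefore contributes $o(1)$ to (19). Outside this set, $\sigma(\tilde E-F)\le\Gamma_\sigma$ for both signs $\sigma$.

Let $f_i$ be the step function of $Nz_i$, so that $\int|f_i|=1$. Then

$$K(x,y)=\sum_{i\in H}\frac{R_i}{Nd}f_i(x)f_i(y).$$

The coefficients sum to at most 1 by (5). So the left side of (19) is at most $g^*+o(1)$, and

$$g^*\ge1-\gamma-O(\varepsilon).\tag{20}$$

**4) Realizing patterns.** If $k$ is constant, set $m=k$ and $n=1$. Otherwise set $m=1/\varepsilon$ and $n=\lfloor\varepsilon k\rfloor$. A *pattern* consists of colors $c_{ab}=c_{ba}$ and labels $L_a$ on $\{1,\dots,m\}$. Call it *present* if

$$\int\prod_{a<b}U_{c_{ab}}(x_a,x_b)\prod_a1_{\{\ell(x_a)=L_a\}}\,dx>0.$$

We claim that for large $N$, every present pattern and every unit vector $\xi\in\mathbb R^m$ satisfy

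$$-6\varepsilon k\le k\sum_a\xi_a^2L_a+n\sum_{a\ne b}\xi_a\xi_bc_{ab}\le d(\kappa-1)+6\varepsilon k.\tag{21}$$

By (F2) and Step 1, $\Omega(N^m)$ tuples of distinct columns realize the pattern and contain no pair with $|E_{jl}|>4$. Assign the columns at random to $m$ classes. For some assignment, $\Omega(N^m)$ of these tuples have their $a$-th column in class $a$ for every $a$.

Apply (F3) to the union of the cliques on those tuples. This graph is $m$-partite, so each part supplied by (F3) lies in its own class. Since $k=o(\log N)$, we obtain disjoint sets $P_1,\dots,P_m$ of $k$ columns each, with the prescribed labels and the prescribed colors between sets.

The mean off-diagonal entry of $E$ within $P_a$ has modulus at most $d(\kappa-1)/(k-1)\le4$, as follows by testing $1_{P_a}$. Choose a uniformly random $n$-subset $Q_a$ of each $P_a$, and put

$$x=n^{-1/2}\sum_a\xi_a1_{Q_a}.$$

This is a $k$-sparse unit vector, so $0\le d(x'Gx-1)\le d(\kappa-1)$. The expectation of $d(x'Gx-1)$ differs from the middle expression in (21) by at most $\varepsilon k+\varepsilon nm+4(n-1)\le6\varepsilon k$. There are finitely many patterns, so the claim follows.

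**5) A clique and a complete bipartite graph.** Fix $f$ as in Step 2. Draw $x_1,\dots,x_m$ independently with density $|f|$, and put $s_a=\operatorname{sgn}f(x_a)$ and $L_a=\ell(x_a)$. Call a color $c$ *available* for $a,b$ if $U_c(x_a,x_b)>0$.

Almost surely, every pattern with these labels and with available colors is present. Indeed, the integrand of any pattern that is not present vanishes almost everywhere.

Split $\{1,\dots,m\}$ into two sides, of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. Consider two choices of pattern and vector.

* In the first, each pair receives the available color maximizing $s_as_bc$, and $\xi_a=s_a/\sqrt m$.
* In the second, pairs on opposite sides keep that color, while pairs on the same side receive the available color minimizing $s_as_bc$. Take $\xi_a=s_a/\sqrt{2m_1}$ on the first side and $\xi_a=-s_a/\sqrt{2m_2}$ on the second.

Let $e=\iint f(x)f(y)F(x,y)\,dx\,dy\ge0$. A maximizing color has $\mathbb E\,s_as_bc=g(f)+e-\varepsilon$. By (17), a minimizing color has $\mathbb E\,s_as_bc\le e+\varepsilon$. The label terms in (21) have the same expectation for both choices.

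Use the upper bound in (21) for the first choice and the lower bound for the second. Subtracting and taking expectations gives

$$\begin{aligned}d(\kappa-1)+12\varepsilon k&\ge n\Big[(m-1+\sqrt{m_1m_2})(g(f)+e-\varepsilon)-\frac{m-2}{2}(e+\varepsilon)\Big]\\&\ge n\phi_m\,g(f)-2\varepsilon k.\end{aligned}$$

If $k$ is constant, then $n\phi_m=\phi_k$. Otherwise $\phi_m\ge3(m-1)/2$ gives $\liminf n\phi_m/\phi_k\ge1-\varepsilon$. Taking the supremum over $f$ and using (20),

$$\liminf\frac{2d\,\delta_k}{\phi_k}\ge(1-\varepsilon)g^*-14\varepsilon\ge1-\gamma-O(\varepsilon).$$

For small $\varepsilon$ this contradicts (16). ■

## Appendix C
## Proof of Theorem 3

**1) Girth at least 10.** Write $A_T'A_T=I+B/d$ with $|T|=k$. By Lemma 1, it suffices to show that every negative eigenvalue $-\lambda$ of $B$ has $\lambda^2\le k-1$. We adapt the classical argument for graphs without cycles of length 3 or 4 (see [18]), allowing for the cliques formed by rows.

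Scale an eigenvector $x$ so that $x_v=1=\|x\|_\infty$. For a row meeting column $v$, let $P$ be the set of other columns of $T$ in that row. Consider only rows with $P\ne\emptyset$. Put $p=|P|$ and $t_P=\sum_{u\in P}x_u$.

Let $O_P$ be the sum of $x_w$ over all edges $uw$ of $B$ with $u\in P$ and $w\notin P\cup\{v\}$, and let $n_P$ be the number of these edges. Summing the eigenvalue equations over $P$ gives $-\lambda t_P=p+(p-1)t_P+O_P$. Therefore

$$-t_P=\frac{p+O_P}{\lambda+p-1}\le\frac{p+n_P}{\lambda}.$$

The sum of $p+n_P$ over these rows counts nonbacktracking paths of length 2 or 4 from $v$ in the Tanner graph of $A_T$. There is no cycle of length at most 8, so their endpoints are distinct and differ from $v$. The eigenvalue equation at $v$ now gives

$$\lambda=-\sum_Pt_P\le\frac{k-1}{\lambda}.$$

This proves (8).

**2) Random points of the plane.** Two lines share at most one point, so the girth exceeds 4. The statements about the number of rows and the column degrees follow from Chernoff's inequality.

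Let $\zeta_P$ indicate that the point $P$ is kept. Fix a set $T$ of $k$ lines, and let $B$ join two of them when they meet in a kept point. For a unit vector $x\in\mathbb R^T$,

$$x'Bx=\sum_P\zeta_PQ_P(x),\qquad Q_P(x)=\Big(\sum_{j\ni P}x_j\Big)^2-\sum_{j\ni P}x_j^2.$$

Put $m=(k/\log(9N))^{1/4}$, which tends to infinity. Call $P$ *rich* if more than $m+1$ lines of $T$ pass through it, and *poor* otherwise. This classification does not depend on which points are kept.

Each line of $T$ contains at most $k/m$ rich points. Hence the rich points contribute at least $-k/m$ to $x'Bx$.

The form $\sum_{P\text{ poor}}Q_P$ is the adjacency form of a graph on $T$. By Lemma 1, the expected contribution of the poor points is at least $-\rho k/2$. Since two lines meet at most once, Cauchy–Schwarz gives

$$\sum_{P\text{ poor}}Q_P(x)^2\le m(m+1)\sum_{j\ne l}x_j^2x_l^2\le2m^2.$$

By Hoeffding's inequality,

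$$\Pr\Big(\Big|\sum_{P\text{ poor}}(\zeta_P-\rho)Q_P(x)\Big|>\frac{\sqrt2\,k}{m}\Big)\le2e^{-2k^2/m^4}=2(9N)^{-2k}.$$

Take a union bound over the at most $N^k$ sets $T$ and, for each, a $1/4$-net of the unit sphere with at most $9^k$ points. The norm of a symmetric form is at most twice its largest modulus on such a net. With probability tending to 1, every $T$ therefore satisfies

$$\lambda_{\min}(B)\ge-\rho k/2-4k/m.$$

Finally, $A_T'A_T=I+D^{-1/2}BD^{-1/2}$, where $D$ is the diagonal matrix of column degrees. Consequently

$$\lambda_+\le1+(1+o(1))\frac kd,\qquad\lambda_-\ge1-\Big(\frac\rho2+o(1)\Big)\frac kd,$$

which gives (9). ■
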